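# Can One Tell in Advance Whether Stochastic Gradient Descent Will Work Well?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen, Phan, Kalagnanam and Scheinberg showed that stochastic gradient descent (SGD) with a fixed step size works well when most stochastic gradients are small at the optimum. They checked this condition by first solving the problem. We ask how many samples the check itself needs. For quadratic losses with condition number $\kappa$, under a mild moment bound, the gradient noise at the optimum can be estimated to accuracy $\gamma$ from $\Theta(\kappa\log^2(1/\gamma)/\log\kappa)$ samples, down to polynomially small $\gamma$. Solving the problem takes $\Theta(\kappa/\gamma)$ samples. The estimator consists of two SGD runs and works in every dimension, for an unknown Hessian with arbitrary spectrum. For general smooth convex losses the comparison is reversed: the check takes $\Theta(\kappa/\gamma^2)$ samples.

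## 1 Introduction and Motivation

We study the problem

$$\min_{w\in\mathbb R^d}\{F(w)=\mathbb E[f(w;\xi)]\},$$

where each $f(\cdot;\xi)$ is convex and $L$-smooth and $F$ is $\mu$-strongly convex. Let $w_*$ be the minimizer, $\kappa=L/\mu$, and $g_*=\nabla f(w_*;\xi)$. Nguyen et al. [1] describe fixed-step SGD through

$$p_\epsilon=\mathbb P\{\|g_*\|^2\le\epsilon\},\qquad M_\epsilon=\mathbb E\big[\|g_*\|^2\,\big|\,\|g_*\|^2>\epsilon\big].$$

The error floor in their bounds is proportional to $p_\epsilon\epsilon+(1-p_\epsilon)M_\epsilon$. This number lies between $\sigma_*^2$ and $\sigma_*^2+\epsilon$, where

$$\sigma_*^2=\mathbb E\|g_*\|^2 .$$

The same noise level governs many other analyses of SGD [2, 3].

These quantities are defined at the unknown solution. In [1] they are measured after training to completion with L-BFGS or Adam. To guide the choice of a method, they would have to be available earlier.

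As an example, draw $i$ uniformly from $d$ categories with unknown labels $y_i=\pm1$, and let $f(w;i)=\frac14(w_i-y_i)^2+\frac1{2\kappa}\|w\|^2$. Every residual at $w_*$ has size $2d/(\kappa+2d)$. There are two regimes.

(i) If $d$ is much smaller than $\kappa$, all stochastic gradients are small at $w_*$.

(ii) If $d$ is larger than $\kappa$, none of them is small.

After $n\ll d$ samples, most labels are unknown, so the gradients at any learned point are large in both regimes. Repeated categories can nevertheless separate the two. With unequal probabilities, this becomes a version of the unseen species problem, in which $n$ samples reveal properties that direct measurement would need $n\log n$ samples to see [4, 5, 6]. With general features, however, samples never repeat and there is no known basis in which to count them.

**Main question.** *Can the gradient noise at the optimum be measured with fewer samples than it takes to approach the optimum?*

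The closest work estimates the unexplained variance in linear regression, which equals $\sigma_*^2$ for unit-norm features. With a known covariance, about $\sqrt d$ samples suffice [7, 8, 9]. Kong and Valiant [9] also treat an unknown covariance, under a fourth-moment condition on the features. Up to factors depending on the accuracy $\gamma$, they use $d^{1-\Omega(1/\log(1/\gamma))}$ samples if the covariance has bounded condition number, and $d^{1-\Omega(\sqrt\gamma)}$ samples otherwise. In the second case, accuracy is measured in units of $\|\nabla^2F\|\|w_*\|^2$. This unit can be of order $\kappa$ times the initial loss, and then the saving disappears. To our knowledge, no estimator with $o(\kappa)$ samples was known for an arbitrary spectrum.

Our contributions are the following.

- For quadratic losses, we determine the sample complexity of estimating $\sigma_*^2$ up to absolute constants. The logarithmic saving of the species problem extends to arbitrary features and spectra, and it cannot be improved.
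- Under tail conditions satisfied by sub-Gaussian regression, we estimate the whole curve $\epsilon\mapsto p_\epsilon$ from $O(\kappa/\log\kappa)$ samples.
- For general convex losses, we prove that no such saving exists. Solving first and measuring afterwards, as in [1], is optimal.

Section 2 states the results, Section 3 verifies the assumptions for regression problems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Complexity Analyses of Estimating the Noise at the Optimum

We choose units in which $L=1$, so that $\mu=1/\kappa$, and in which the loss at the starting point $0$ is at most one.

**Assumption 1.** Every $f(\cdot;\xi)$ is nonnegative, convex and $1$-smooth. The function $F$ is $(1/\kappa)$-strongly convex, and $F(0)\le1$. The gradient descent iterates $u_0=0$, $u_{t+1}=u_t-\nabla F(u_t)$ satisfy

$$\mathbb E[f(u_t;\xi)^2]\le B\quad\text{for all }t.$$

The last condition limits how much of the loss can sit on very rare samples. The points $u_t$ are used only in the analysis.

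**Definition 1.** For $1\le B\le\kappa$, let $\mathcal C(\kappa,B)$ be the class of problems, in all dimensions, that satisfy Assumption 1. Let $\mathcal Q(\kappa,B)$ be the subclass in which every $f(\cdot;\xi)$ is quadratic. For a class $\mathcal P$, let $n(\mathcal P,\gamma)$ be the least $n$ for which some estimator, given $n$ independent sampled functions, is within $\gamma$ of $\sigma_*^2$ with probability at least $2/3$ on every problem in $\mathcal P$.

The lower bounds therefore allow unlimited access to each sampled function. Our estimators use at most a constant number of gradients per sample. We write $\asymp$ for equality up to absolute constant factors.

### 2.1 Quadratic objectives

Write $A_\xi=\nabla^2f(\cdot;\xi)$, $A=\mathbb EA_\xi$ and $\|v\|_A^2=v^\top Av$. Let $T_D$ be the Chebyshev polynomial of degree $D$.

**Algorithm 1 (Extrapolated SGD with block length $m$ and degree $D$).**

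1. Starting from $w_0=0$, run $w_{t+1}=w_t-\nabla f(w_t;\xi_t)$ for $(D+1)m$ steps.
2. For $j=0,\dots,D$, let $\bar w_j$ be the average of $w_{jm},\dots,w_{jm+m-1}$.
3. With $z_0=(1-1/\kappa)^m$, expand
$$\phi(z)=\frac{T_D(2z/z_0-1)}{T_D(2/z_0-1)}=\sum_{j=0}^D\lambda_jz^j.$$
4. Return $\hat w=\sum_j\lambda_j\bar w_j$.

Run the algorithm twice, independently, to obtain $\hat w$ and $\hat w'$. On $m$ fresh samples, compute

$$\hat\sigma^2=\frac1m\sum_{i=1}^m\big\langle\nabla f(\hat w;\xi_i),\nabla f(\hat w';\xi_i)\big\rangle.\tag{1}$$

Steps 3 and 4 are Chebyshev semi-iteration [10]. Extrapolation of stochastic iterates has been used before to obtain a better point [11, 12]. Here it is pushed so far that $\hat w$ may be much worse than the starting point. Its mean, however, is close to $w_*$. Its error is spread over many directions, so the errors of two independent runs are nearly orthogonal and contribute little to (1).

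**Theorem 1.** *There is an absolute constant $\gamma_0>0$ such that, whenever $(B/\kappa)^{1/10}\le\gamma\le\gamma_0$,*

$$n(\mathcal Q(\kappa,B),\gamma)\asymp\frac{\kappa\,\log^2(1/\gamma)}{\log(\kappa/B)}.$$

*The estimator (1) attains this bound with $D=\lfloor\frac1{40}\log(\kappa/B)\rfloor$ and $m=\lceil\kappa\log^2(1/\gamma)/D^2\rceil$.*

This has the form found by Wu and Yang [6] for the support size of a discrete distribution, and our lower bound adapts their moment-matching method. The upper bound shows that general quadratic problems are no harder than categorical ones.

**Corollary 1.** *Fix $\gamma\le\gamma_0$ and $c\in(0,1)$, and let $B\le\kappa^{1-c}$. As $\kappa\to\infty$, estimating $\sigma_*^2$ to accuracy $\gamma$ on $\mathcal Q(\kappa,B)$ takes $\Theta(\kappa/\log\kappa)$ samples. Finding $w$ with $\mathbb E[F(w)-F(w_*)]\le\gamma$ takes $\Theta(\kappa/\gamma)$ samples.*

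Thus the error floor of SGD can be measured with a vanishing fraction of the data needed for training. The next assumption lets us recover $p_\epsilon$ as well.

**Assumption 2.** We have $\mathbb E\exp(\|g_*\|^2/M)\le2$. For each $q\ge2$ and all $v$, we have $(\mathbb E\|A_\xi v\|^q)^{1/q}\le H_q\|v\|_A$.

**Theorem 2.** *Fix $\gamma>0$, $M$ and $(H_q)$. There is a constant $C$, depending only on these, with the following property. For $\kappa\ge C$, an estimator using at most $C\kappa/\log\kappa$ samples returns a curve $\hat p$ such that, on every problem in $\mathcal Q(\kappa,\sqrt\kappa)$ satisfying Assumption 2, with probability at least $2/3$,*

$$p_{\epsilon-\gamma}-\gamma\le\hat p_\epsilon\le p_{\epsilon+\gamma}+\gamma\quad\text{for all }\epsilon.$$

### 2.2 Convex objectives

Extrapolation relies on the gradient being affine in $w$. No other method can replace it for general convex losses.

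**Theorem 3.** *There are absolute constants $\kappa_0,\gamma_0>0$ such that, for $\kappa\ge\kappa_0$, $1\le B\le\kappa$ and $0<\gamma\le\gamma_0$,*

$$n(\mathcal C(\kappa,B),\gamma)\asymp\frac{\kappa}{\gamma^2}.$$

*The upper bound is attained by solving the problem to accuracy of order $\gamma^2$ and measuring the gradients there. The lower bound holds even when each loss is a random quadratic plus a fixed, known convex function.*

We have $\sigma_*^2=\int_0^\infty(1-p_\epsilon)\,d\epsilon$, and the hard problems in Theorem 3 satisfy $\|g_*\|^2\le3$. The same lower bound therefore holds for estimating $p_\epsilon$ in the sense of Theorem 2.

## 3 Verification of the Assumptions

Consider $f(w;\xi)=\frac12(x^\top w-y)^2+\frac\mu2\|w\|^2$ with $\|x\|^2+\mu\le1$ and $\mathbb Ey^2\le2$. Since $u_t=(I-(I-A)^t)w_*$, we have $\|u_t\|_A\le\|w_*\|_A\le\sqrt2$.

**Bounded kurtosis.** Suppose that $\mathbb Ey^4\le K$ and $\mathbb E(x^\top v)^4\le K(\mathbb E(x^\top v)^2)^2$ for all $v$. Then $\mathbb E(x^\top u_t)^4\le4K$, so $B=O(1+K)$, whatever the covariance.

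**Sub-Gaussian data.** Suppose that $y$ is sub-Gaussian with constant $O(1)$, and that the same holds for every nonzero $x^\top v$ divided by its $L^2$ norm. We have $\|A_\xi v\|\le|x^\top v|+\|v\|_A$ and $\|g_*\|\le|x^\top w_*|+|y|+\sqrt2$. Hence Assumption 2 holds with $H_q=O(\sqrt q)$ and $M=O(1)$.

**Arbitrary features.** If $|y|\le1$, then $\|u_t\|^2\le2\kappa$ gives $f(u_t;\xi)=O(\kappa)$, and so $B=O(\kappa)$ automatically. Corollary 1 needs only some polynomial improvement on this bound. Theorem 1 shows how the saving shrinks as $B$ approaches $\kappa$.

## 4 Conclusions

In the ranges covered by Theorems 1 and 3, the sample complexities are as follows, up to constants.

| Losses | Optimality gap at most $\gamma$ | $\sigma_*^2$ to accuracy $\gamma$ |
|---|---|---|
| Quadratic | $\kappa/\gamma$ | $\kappa\log^2(1/\gamma)/\log(\kappa/B)$ |
| Convex | $\kappa/\gamma$ | $\kappa/\gamma^2$ |

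The noise level behind the criterion of [1] can be measured ahead of training for quadratic losses, but not for convex losses in general. Our constants are not optimized, and we do not claim a practical saving at moderate $\kappa$. We do not know whether Theorem 2 is optimal under Assumption 2. We also leave open the complexity for logistic regression, which neither Algorithm 1 nor the construction in Theorem 3 covers.

## Appendix

## Useful Lemmas

A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$. Gradient descent decreases $F$ and converges to $w_*$. Assumption 1 and Fatou's lemma therefore give

$$\mathbb E\|\nabla f(w;\xi)\|^2\le2,\qquad\mathbb E\|\nabla f(w;\xi)\|^4\le4B\qquad\text{for }w\in\{w_*,u_0,u_1,\dots\}.\tag{2}$$

We also use the following inequality from [13], valid for convex $1$-smooth components:

$$\mathbb E\|\nabla f(w;\xi)-g_*\|^2\le2[F(w)-F(w_*)].\tag{3}$$

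**Lemma 1.** *Consider a problem in $\mathcal Q(\kappa,B)$ with $\kappa>1$, and let $m,D\ge1$. Put $\beta=2\sqrt{B\kappa}$ and $\Gamma=6^D$. The mean $\bar w$ and covariance $V$ of the output of Algorithm 1 satisfy*

$$\|\bar w-w_*\|_A\le3e^{-2D\sqrt{m/\kappa}},\tag{4}$$

$$V\preceq\Gamma^2\beta I,\qquad \operatorname{tr}(AV)\le2(D+1)\Gamma^2,\qquad V\preceq\frac{13\Gamma^2\beta}{m}A^{-1}.\tag{5}$$

*Moreover, $\bar g=\nabla f(\bar w;\xi)$ satisfies $\mathbb E\|\bar g\|^2\le2\Gamma^2$ and $\mathbb E\|\bar g\|^4\le4B\Gamma^4$.*

*Proof.* **Coefficients.** We have $\sum_j\lambda_j=\phi(1)=1$. Let $r_1,\dots,r_D\in(0,1)$ be the roots of $T_D(2z-1)$. Then $\phi(z)=\prod_l(z-z_0r_l)/(1-z_0r_l)$, so

$$\sum_j|\lambda_j|\le\prod_l\frac{1+r_l}{1-r_l}=T_D(3)\le\Gamma.$$

**Mean.** The gradients are affine, so $\mathbb Ew_t=u_t$. Thus $\bar g$ is a linear combination of the vectors $\nabla f(u_t;\xi)$ with total absolute weight at most $\Gamma$. Its moment bounds follow from (2) and Minkowski's inequality.

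Since $w_*-u_t=(I-A)^tw_*$,

$$w_*-\bar w=\phi\big((I-A)^m\big)\Big(\frac1m\sum_{t<m}(I-A)^t\Big)w_*.$$

The spectrum of $(I-A)^m$ lies in $[0,z_0]$, where $|\phi|\le1/T_D(2/z_0-1)$. With $s=m/\kappa$,

$$2/z_0-1\ge2e^s-1\ge2\cosh^2\sqrt s-1=\cosh(2\sqrt s).$$

Hence $|\phi|\le2e^{-2D\sqrt s}$ on that interval. Together with $\|w_*\|_A^2=2[F(0)-F(w_*)]\le2$, this proves (4).

**Covariance of the iterates.** This part follows the usual analysis of averaged linear recursions [14, 15]. Let $\zeta_t=\nabla f(u_t;\xi_t)-\nabla F(u_t)$, with covariance $\Sigma_t$. Restricting the nonnegative quadratic $f$ to a line gives $(v^\top\nabla f)^2\le2f\cdot v^\top A_\xi v$. For a unit vector $v$ we have $0\le v^\top A_\xi v\le1$ and $v^\top Av\ge1/\kappa$, so Cauchy–Schwarz gives

$$v^\top\Sigma_tv\le2\sqrt B\sqrt{v^\top Av}\le\beta\,v^\top Av.$$

Thus $\Sigma_t\preceq\beta A$. Also $\operatorname{tr}\Sigma_t\le2$ by (2).

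The error $e_t=w_t-u_t$ has mean zero, is independent of $\xi_t$, and satisfies $e_{t+1}=(I-A_{\xi_t})e_t-\zeta_t$. Its covariance therefore obeys

$$V_{t+1}=\mathbb E[(I-A_\xi)V_t(I-A_\xi)]+\Sigma_t,\qquad V_0=0.$$

Since $(I-A_\xi)^2\preceq I-A_\xi$, induction gives $V_t\preceq\beta I$. Taking traces gives $\operatorname{tr}V_{t+1}\le\operatorname{tr}V_t-\operatorname{tr}(AV_t)+2$, so

$$\sum_{t<(D+1)m}\operatorname{tr}(AV_t)\le2(D+1)m.$$

By Jensen's inequality, the average $\bar e$ of $e_t$ over any block has covariance at most $\beta I$ and satisfies $\mathbb E\|\bar e\|_A^2\le2(D+1)$.

**Effect of averaging.** Write $e_{t+1}=e_t-Ae_t-\omega_t$, where $\omega_t=(A_{\xi_t}-A)e_t+\zeta_t$. The $\omega_t$ are martingale differences with covariance at most $\beta\,\mathbb E(A_\xi-A)^2+\beta A\preceq2\beta A$. Summing over block $j$,

$$mA\bar e=e_{jm}-e_{jm+m}-\sum_t\omega_t.\tag{6}$$

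Split a vector as $v=v_1+v_2$, where $v_1$ lies in the eigenspaces of $A$ with eigenvalue at most $1/m$ and $v_2$ lies in the others. Then

$$\|v_1^\top\bar e\|_{L^2}\le\sqrt\beta\|v_1\|\le\sqrt{\beta/m}\,\|v_1\|_{A^{-1}}.$$

By (6),

$$\|v_2^\top\bar e\|_{L^2}\le\frac{2\sqrt\beta\|A^{-1}v_2\|+\sqrt{2m\beta}\|v_2\|_{A^{-1}}}{m}\le(2+\sqrt2)\sqrt{\beta/m}\,\|v_2\|_{A^{-1}}.$$

Since $1+(2+\sqrt2)^2<13$, the covariance of $\bar e$ is at most $13(\beta/m)A^{-1}$. Minkowski's inequality over the blocks now gives all three bounds in (5). ∎

The next two lemmas are versions of the moment-matching tools used in [6]. Put $h(u)=u/(1+u)^2$.

**Lemma 2.** *For integers $J,K\ge1$, there are random variables $U,U'\in[0,J^2+1]$ with mean one and equal moments up to order $K$ such that*

$$|\mathbb Eh(U)-\mathbb Eh(U')|\ge\tfrac29e^{-6-3K/J}.$$

*Proof.* Let $P$ be a best uniform approximation of degree at most $K$ to $(1+x)^{-2}$ on $\mathcal I=[1,J^2+1]$, with error $E$. Define the polynomial

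$$S(x)=\frac{1-T_J(1-2(x-1)/J^2)}{2(x-1)}.$$

On $[-1,1]$ we have $|T_J|\le1$ and $|T_J'|\le J^2$. Hence $0\le S\le1$ and $(x-1)S\le1$ on $\mathcal I$, so $(1+x)S\le3$ there. Convexity of $T_J$ on $[1,\infty)$ gives $S(-1)\ge1$.

The polynomial $(1-(1+x)^2P)S^2$ has degree at most $K+2J$. It is bounded by $9E$ on $\mathcal I$ and is at least one at $x=-1$. By the extremal property of Chebyshev polynomials,

$$1\le9E\,T_{K+2J}(1+4/J^2)\le9Ee^{3(K+2J)/J}.$$

By the Hahn–Banach and Riesz theorems, some signed measure on $\mathcal I$ of total variation two annihilates all polynomials of degree at most $K$ and gives $(1+x)^{-2}$ the integral $2E$. Its positive and negative parts are probability measures $\nu,\nu'$. Let $U$ have law $x^{-1}\nu(dx)$ on $\mathcal I$, with the remaining mass at zero, and define $U'$ likewise. All claims follow from the identity $\mathbb E[U\psi(U)]=\int\psi\,d\nu$. ∎

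**Lemma 3.** *Suppose that $Y,Y'\in[0,K/(4e)]$ have equal moments up to order $K$. Then the Poisson mixtures with random means $Y$ and $Y'$ are within $2^{-K}$ in total variation.*

*Proof.* Expand the exponential in $\mathbb E[e^{-Y}Y^j/j!]$ and sum the absolute differences over $j$. Since $s!\ge(s/e)^s$, the result is at most

$$\sum_{s>K}\frac{2^s}{s!}|\mathbb EY^s-\mathbb EY'^s|\le\sum_{s>K}\Big(\frac K{2s}\Big)^s\le2^{-K}.\qquad∎$$

## Proof of Theorem 1

Put $N=\kappa/B$. Since $N\ge\gamma_0^{-10}$, choosing $\gamma_0$ small makes $N$ as large as needed.

**Upper bound.** Independence of the two runs gives $\mathbb E\hat\sigma^2=\mathbb E\|\bar g\|^2$. By (4) and $\mathbb EA_\xi^2\preceq A$,

$$\|\bar g-g_*\|_{L^2}\le\|\bar w-w_*\|_A\le3\gamma^2.$$

Since $\sigma_*\le\sqrt2$, the bias of $\hat\sigma^2$ is at most $12\gamma^2\le\gamma/2$.

We bound the variance in two parts. Given a fresh sample $\xi$, the two gradients in (1) are independent, each with second-moment matrix $\bar g\bar g^\top+A_\xi VA_\xi$. The second moment of their inner product is the squared Frobenius norm of this matrix, which is at most

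$$2\|\bar g\|^4+2\|V\|\operatorname{tr}(A_\xi V).$$

By Lemma 1,

$$\mathbb E\operatorname{Var}(\hat\sigma^2\mid\hat w,\hat w')\le\frac{8B\Gamma^4+4(D+1)\beta\Gamma^4}{m}.$$

Next put $e=\hat w-\bar w$, $e'=\hat w'-\bar w$, $v=\mathbb E[A_\xi\bar g]$ and $A_2=\mathbb EA_\xi^2$. Then

$$\mathbb E[\hat\sigma^2\mid\hat w,\hat w']=\mathbb E\|\bar g\|^2+v^\top e+v^\top e'+e^\top A_2e'.$$

The three random terms are centered and uncorrelated. Cauchy–Schwarz and $A_2\preceq A$ give $\|v\|_{A^{-1}}\le\|\bar g\|_{L^2}$ and $\|A_2e'\|_{A^{-1}}\le\|e'\|_A$. By Lemma 1, the variance of this conditional mean is at most

$$\frac{13\Gamma^2\beta}{m}\big(4\Gamma^2+2(D+1)\Gamma^2\big).$$

Adding the two parts and using $2B\le\beta$,

$$\operatorname{Var}(\hat\sigma^2)\le60(D+1)\Gamma^4\beta/m.$$

Our parameters give $\Gamma^4\le N^{0.18}$ and $\beta/m\le2D^2N^{-1/2}$. The variance is therefore $O(N^{-0.32}\log^3N)$, whereas $\gamma^2\ge N^{-0.2}$. For large $N$, Chebyshev's inequality gives accuracy $\gamma$ with probability at least $2/3$. The number of samples is $(2D+3)m=O(\kappa\log^2(1/\gamma)/\log N)$.

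**Lower bound.** Set

$$d=\lfloor N/8\rfloor,\qquad K=\lceil\log_2(100N)\rceil,\qquad J=\lceil6K/\log(1/\gamma)\rceil\le7K/\log(1/\gamma).$$

Take $U,U'$ from Lemma 2. We define two priors by drawing $U_1,\dots,U_d$ independently, either all from the law of $U$ or all from the law of $U'$. Put

$$\nu_0=1-2\mu d,\qquad\nu_i=2\mu U_i\ \ (i\ge1),\qquad Z=\sum_{i\ge0}\nu_i.$$

The sample $i\in\{0,\dots,d\}$ has probability $\pi_i=\nu_i/Z$, and

$$f(w;i)=\tfrac14\mathbf 1_{\{i\ge1\}}(w_i-\sqrt B)^2+\tfrac\mu2\|w\|^2.$$

We have $\operatorname{Var}U_i\le2J^2$, $0\le h\le1$ and $\gamma^2N\ge N^{0.8}$. Under either prior, Chebyshev's inequality shows that with probability at least $0.99$,

$$\Big|\sum_iU_i-d\Big|\le\frac{\gamma N}8,\qquad\Big|\sum_ih(U_i)-d\,\mathbb Eh(U_1)\Big|\le\gamma N.\tag{7}$$

On this event $|Z-1|\le\gamma/(4B)$ and $\sum_{i\ge1}\pi_i\le1/B$, so $F(0)\le1/4$. Every coordinate of $u_t$ stays in $[0,\sqrt B]$, and $\frac\mu2\|u_t\|^2\le F(u_t)\le1/4$. Hence $f(u_t;i)\le\frac B4\mathbf 1_{\{i\ge1\}}+\frac14$, whose second moment is at most $B$. The problem belongs to $\mathcal Q(\kappa,B)$.

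The minimizer satisfies $\sqrt B-w_{*,i}=2\mu\sqrt B/(\pi_i+2\mu)$. Since $\mathbb Eg_*=0$,

$$\sigma_*^2=\frac1{2N}\sum_{i=1}^dh(U_i/Z)-\mu^2\|w_*\|^2.$$

Here $\mu^2\|w_*\|^2\le1/N$. Also $|h(u/Z)-h(u)|\le|\log Z|$, because $|uh'(u)|\le1$. On the event (7), it follows that $\sigma_*^2$ is within $\gamma$ of $\frac d{2N}\mathbb Eh(U_1)$. By Lemma 2, these centers for the two priors differ by at least $\frac1{144}e^{-6}\sqrt\gamma$, which exceeds $4\gamma$ for small $\gamma_0$.

Suppose that an estimator succeeds with $1\le n\le\kappa K/(500J^2)$ samples. Given the $\nu_i$, draw independent Poisson counts with means $10n\nu_i$. On (7), their total is at least $n$ with probability at least $0.99$. In that case a random ordering supplies $n$ independent samples from $\pi$. Choosing the center nearest to the estimate then identifies either prior with probability at least $2/3-0.02$.

On the other hand, the counts are independent under each prior, and the count of $0$ has the same law under both. Every other count has a random mean of at most $40nJ^2/\kappa\le K/(4e)$. By Lemma 3, the two joint laws are within $d\,2^{-K}\le0.01$ in total variation, a contradiction. Therefore

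$$n>\frac{\kappa K}{500J^2}=\Omega\Big(\frac{\kappa\log^2(1/\gamma)}{\log N}\Big).\qquad∎$$

## Proof of Theorem 2

Let $\mathcal M$ be the set of laws on $[0,\infty)$ with $\mathbb Ee^{X/M}\le2$. It is weakly compact, each moment is continuous on it, and its members are determined by their moments. Hence there are $k_0$ and $\delta>0$ such that two members whose first $k_0$ moments differ by at most $2\delta$ have Lévy distance less than $\gamma$.

It thus suffices to estimate $\mathbb E\|g_*\|^{2k}$ within $\delta$ for each $k\le k_0$, with probability tending to one as $\kappa\to\infty$. We then output the distribution function of a member of $\mathcal M$ whose moments are within $\delta$ of the estimates. Constants below may depend on $k,\delta,M$ and $(H_q)$.

Take $D=\lfloor\log\kappa/(40k)\rfloor$ and $m=\lceil s^2\kappa/D^2\rceil$, with a constant $s\ge1$. Let $\hat w^1,\dots,\hat w^{2k}$ be independent outputs of Algorithm 1. Average

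$$\Psi=\prod_{l=1}^k\big\langle\nabla f(\hat w^{2l-1};\xi),\nabla f(\hat w^{2l};\xi)\big\rangle$$

over $m$ fresh samples. This uses $O(\kappa/\log\kappa)$ samples, and its mean is $\mathbb E\|\bar g\|^{2k}$. By (4), $\|\bar g-g_*\|_{L^{2k}}\le3H_{2k}e^{-2s}$. A large enough $s$ makes the bias at most $\delta/2$.

Put $\rho_l=\|g_*\|_{L^{4k}}+H_{4k}\|\hat w^l-w_*\|_A$. This bounds the $L^{4k}$ norm, in $\xi$, of $\nabla f(\hat w^l;\xi)$. The $\rho_l$ are independent, and $\mathbb E\rho_l^2=O(D\Gamma^2)$ by Lemma 1. Hölder's inequality gives $\mathbb E_\xi\Psi^2\le\prod_l\rho_l^2$. The fresh samples therefore contribute variance $O((D\Gamma^2)^{2k}/m)$.

The conditional mean $\mathbb E_\xi\Psi$ is affine in each $\hat w^l$. By Hölder's inequality again, its slope has $A^{-1}$-norm at most $H_{4k}\prod_{j\ne l}\rho_j$. The Efron–Stein inequality and (5) bound its variance by $O((D\Gamma^2)^{2k}\beta/m)$.

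Finally, $\Gamma^{4k}\le\kappa^{0.18}$ and $\beta/m\le2D^2\kappa^{-1/4}$. Both variance terms tend to zero, uniformly over the class. ∎

## Proof of Theorem 3

**Upper bound.** By (3), $\mathbb E\|\nabla f(w;\xi)\|^2\le4[F(w)-F(w_*)]+2\sigma_*^2$. An SGD step of size $\eta\le1/4$ from $w$ to $w^+$ therefore satisfies

$$\mathbb E\|w^+-w_*\|^2\le\|w-w_*\|^2-\eta[F(w)-F(w_*)]+4\eta^2.$$

Suppose that the starting point has expected gap at most $\Delta\le1$. Summing as in [1, Theorem 2] shows that the average of $T$ iterates has expected gap at most $2\kappa\Delta/(\eta T)+4\eta$. With $\eta=\Delta/16$ and $T=\lceil128\kappa/\Delta\rceil$, this is at most $\Delta/2$. Restarting from the average, we reach any expected gap $\Delta\le1$ with $O(\kappa/\Delta)$ samples in total.

On $m$ fresh samples, let $\hat\sigma$ and $\tilde\sigma$ be the root mean square gradient norms at the resulting point and at $w_*$. By (3), $\mathbb E(\hat\sigma-\tilde\sigma)^2\le2\Delta$. By (2), $\mathbb E\tilde\sigma^2=\sigma_*^2\le2$ and $\operatorname{Var}(\tilde\sigma^2)\le4B/m$. Hence

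$$\mathbb E|\hat\sigma^2-\sigma_*^2|\le6\sqrt\Delta+2\sqrt{B/m}.$$

Take $\Delta=(\gamma/36)^2$ and $m=\lceil144B/\gamma^2\rceil$, and apply Markov's inequality.

**Lower bound.** We place exponentially many directions in one convex function, a device used by Feldman [16]. We then hide membership in this list by a soft-covering argument, which goes back to Wyner [17].

Let $d=\lfloor\kappa/2\rfloor$, $a=250\gamma\le1/10$ and $R=\lceil e^{d/16}\rceil$. For a list $z^1,\dots,z^R\in\{\pm1\}^d$ chosen below, define

$$\mathcal K=\Big\{(v,s)\in\mathbb R^d\times\mathbb R^d:\ \langle z^j,v\rangle-\langle\mathbf 1,s\rangle\le\tfrac{1+a}2d\ \text{ for all }j\Big\}.$$

Each $z\in\{\pm1\}^d$ defines a problem. A sample consists of a uniform index $i$ and a sign $y$ with $\mathbb E[y\mid i]=az_i$. For $w=(v,s)$, the loss is

$$f(w;i,y)=\tfrac14(v_i-y)^2+\tfrac14(s_i+1)^2+\tfrac1{4d}\|s\|^2+\tfrac1{4d}\operatorname{dist}^2(w,\mathcal K).$$

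Then

$$4dF(w)=d(1-a^2)+\|v-az\|^2+\|s+\mathbf 1\|^2+\|s\|^2+\operatorname{dist}^2(w,\mathcal K).\tag{8}$$

Let $\Pi$ be the projection onto $\mathcal K$. The vector $w-\Pi w$ is a nonnegative combination of the constraint normals, so

$$w-\Pi w=\alpha(c,-\mathbf 1)\quad\text{for some }\alpha\ge0,\ c\in[-1,1]^d.\tag{9}$$

*Membership in the class.* The losses are nonnegative, convex and $(\frac12+\frac1d)$-smooth. The function $F$ is $\frac1{2d}$-strongly convex, and $F(0)=1/2$. Along gradient descent, (8) and $F\le1/2$ give $\alpha^2\le1/2+a^2$. Each step replaces $v$ by a convex combination of $v$ and $az-\alpha c$, so $\|v\|_\infty\le1$ throughout. The vector $s$ remains a multiple of $\mathbf 1$. Thus the last three terms of $f$ do not depend on the sample, and their sum is at most $1/2$. It follows that $f\le3/2$ and $\mathbb Ef^2\le3/4$ along the path. Every one of these problems lies in $\mathcal C(\kappa,1)$, and passing to the limit gives $\|g_*\|^2\le3$.

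*The noise level.* Take $\alpha,c$ from (9) at the minimizer. The optimality conditions are

$$v_*=az-\alpha c,\qquad s_*=\tfrac{\alpha-1}2\mathbf 1.$$

Only the first two terms of $f$ are random. Computing the variance of their gradient gives

$$4\sigma_*^2=1-a^2+\Big(1-\frac1d\Big)\Big(\frac{\alpha^2\|c\|^2}d+\frac{(1+\alpha)^2}4\Big).\tag{10}$$

Call $z$ *far* if $\langle z^j,z\rangle\le d/2$ for all $j$. In that case $(az,-\frac12\mathbf 1)$ lies in $\mathcal K$ and minimizes (8), so $\alpha=0$.

Suppose instead that $z$ belongs to the list. The point $\Pi w_*=(az-2\alpha c,\frac{3\alpha-1}2\mathbf 1)$ satisfies the constraint indexed by $z$, which implies

$$a-2\alpha+\frac{1-3\alpha}2\le\frac{1+a}2.$$

Thus $\alpha\ge a/7$. By (10), $\sigma_*^2$ exceeds its value in the far case by at least $a/112>2\gamma$. An estimator with accuracy $\gamma$ therefore distinguishes listed vectors from far ones. By Hoeffding's inequality, for any list, a uniform $z$ is far with probability at least $1-Re^{-d/8}\ge1-2e^{-d/16}$.

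*Indistinguishability.* A sampled function is determined by $(i,y)$ and the fixed set $\mathcal K$. Let $P_z$ be the law of $n$ such pairs, let $\bar P=\mathbb E_zP_z$ for uniform $z$, and let $P_0$ be the law with unbiased signs. Since $P_z/P_0=\prod_t(1+ay_tz_{i_t})$, Jensen's inequality and a direct calculation give

$$\bar P\ge(1-a^2)^{n/2}P_0,\qquad\sum P_z^2/P_0=(1+a^2)^n.$$

Choose the list independently and uniformly, and put $P_{\rm list}=R^{-1}\sum_jP_{z^j}$. Then

$$\mathbb E\,\chi^2(P_{\rm list}\,\|\,\bar P)\le\frac1R\,\mathbb E_z\sum\frac{P_z^2}{\bar P}\le\frac{e^{2na^2}}R.$$

If $n\le d/(64a^2)$, some list makes this divergence at most $e^{-d/32}$. For large $\kappa_0$, no test then succeeds with probability $2/3$ on every listed vector and every far vector. Hence $n>d/(64a^2)=\Omega(\kappa/\gamma^2)$. ∎

## Proof of Corollary 1

The first claim is Theorem 1. The second is the classical rate, which we verify for our class. Its upper bound was shown in the proof of Theorem 3.

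For the lower bound, sample $(i,y)$ as in that proof, now with $a=5\sqrt\gamma\le1/2$, and take $f(v;i,y)=\frac14(v_i-y)^2$. This problem lies in $\mathcal Q(\kappa,1)$, and its optimality gap is $\|v-az\|^2/(4d)$. Two vectors $z$ that differ in one coordinate give $n$-sample laws with Kullback–Leibler divergence at most $3na^2/d$.

If $n\le d/(6a^2)$, Pinsker's inequality shows that, for uniform $z$, every method gets each sign wrong with probability at least $1/4$. Its expected gap is then at least $a^2/16>\gamma$. Thus $n=\Omega(\kappa/\gamma)$. ∎
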